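# Large Asymmetric Boltzmann Machines Are Generically Determined by Their Stationary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boltzmann machine with symmetric connections can be identified with its stationary distribution, and its information geometry starts from this fact. With asymmetric connections detailed balance is lost. It is then unclear whether the distribution, which carries no temporal information, determines the directed connections. The present paper answers this question for large networks of binary neurons that are updated one at a time and are all observed.

For $n\ge 2^{17}$ neurons and almost every choice of the $n^2$ weights and biases, however strong, no other Boltzmann machine on these neurons has the same stationary distribution. This holds even when the update frequencies are unknown. With probability tending to one, it also holds for almost all weights on a random directed graph with edge probability at least $n^{-1/6}\log n$, and the graph need not be known. For uniform updating and $n\ge2$, the fully connected family has the full dimension $n^2$ exactly when $n\ge5$.

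The uniqueness proof applies a valuation, taken from a specially designed network at zero temperature, to the balance equation of the given network. It follows that the criterion minimized by the geometric *em* algorithm singles out the true machine. No bound on the required number of samples is claimed.

**key words:** Boltzmann machine, asymmetric connection, nonequilibrium steady state, identifiability, neural manifold, valuation, *em* algorithm

## 1 Introduction

A stochastic neural network can be studied geometrically when its parameters serve as coordinates of a family of probability distributions. The Boltzmann machine is the standard example (Ackley, Hinton and Sejnowski, 1985). If its connections are symmetric, its stationary distributions form an exponential family whose natural parameters are the weights. Learning can then be described by projections (Amari, Kurata and Nagaoka, 1992). Amari (1995) developed this description into a general theory of the EM and *em* algorithms, and listed machines with asymmetric connections among the subjects left for future research.

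The first obstacle for such machines is the correspondence between networks and distributions itself. There are two weights between each pair of neurons, but only one correlation. If consecutive states are recorded, the weights can be estimated by regression (see Roudi and Hertz, 2011). If only snapshots are recorded, all the information lies in the stationary distribution. Every stationary Markov chain shares this distribution with its time reversal, so one may doubt that it shows which neuron drives which.

The closest earlier work is that of Dettmer, Nguyen and Berg (2016). They expanded the first three moments of an asymmetric network at weak coupling, discussed the symmetries of the expansion, and reconstructed networks numerically. Dettmer and Berg (2018) proposed a general estimation criterion for snapshots, and Bairey et al. (2020) treated open quantum systems. These works give methods and evidence, but to our knowledge global uniqueness has not been proved. It can fail: certain directed Ising models have the same stationary state as undirected ones (Godrèche and Bray, 2009).

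Rigorous results are available for linear networks. With independent Gaussian noises and a known graph, the weights are globally identifiable exactly when there are no reciprocal connections (Dettling et al., 2023). With non-Gaussian noise, higher cumulants satisfy closed equations that give generic identifiability (Recke and Hansen, 2026). The low-order moments of a Boltzmann machine satisfy no such closed equations.

The present paper proves that almost every large, fully observed Boltzmann machine is determined by its stationary distribution. The competing machine may have any graph, any weights and any update frequencies. The true machine may be fully connected, or may lie on any graph containing a certain pattern of edges, which sufficiently dense random graphs do. Thus the wiring, including its directions and feedback loops, is determined as well.

The proof counts parameters in the balance equation. Each term of this equation is a probability multiplied by the response of a single neuron. The response depends on few parameters, whereas out of equilibrium the ratios of neighboring probabilities depend on many. A second machine would give an additional linear relation among these probabilities. Under a valuation, two terms of such a relation must have the same order, so that a few neurons would have to account for a large number of independent parameters. We construct one valuation for which this is impossible for every pair of terms.

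Tropical arguments have been used before to compute dimensions of statistical models (Draisma, 2008; Cueto, Morton and Sturmfels, 2010). Here they give global uniqueness. The valuation comes from a zero-temperature limit, but it is applied to the actual finite weights.

Section 2 introduces the model, and Section 3 finds the dimension of the neural manifold. Section 4 constructs and solves the zero-temperature network. Section 5 contains the main theorems, and Section 6 applies them to the *em* algorithm. The Appendix collects the algebraic facts that are used.

## 2 Asymmetric Boltzmann Machines

### 2.1 The balance equation

Let $x\in\{0,1\}^n$ be the state of the network, and let $x^i$ be the state obtained by flipping neuron $i$. The potential of neuron $i$ is

$$u_i(x)=b_i+\sum_{j\ne i}w_{ij}x_j, \tag{2.1}$$

where no relation is assumed between $w_{ij}$ and $w_{ji}$. At each step, neuron $i$ is selected with probability $\tau_i>0$, where $\sum\tau_i=1$. It is set to 1 with probability $e^{u_i}/(1+e^{u_i})$, and to 0 otherwise. We call $\theta=(b,w,\tau)$ a Boltzmann machine. The same dynamics is defined for any potentials such that $u_i$ does not depend on $x_i$.

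Put

$$a_i(x)=\tau_i\,\frac{\exp\{x_iu_i(x)\}}{1+\exp\{u_i(x)\}}. \tag{2.2}$$

This is the probability that a step from $x$, or from $x^i$, selects neuron $i$ and ends at $x$. The chain is irreducible, and its stationary distribution $\pi$ is characterized by

$$\sum_{i=1}^n a_i(x)\{\pi(x)+\pi(x^i)\}=\pi(x). \tag{2.3}$$

By the Markov chain tree theorem, $\pi(x)$ is proportional to the sum, over spanning trees directed toward $x$, of the products of the transition probabilities on the tree (Freidlin and Wentzell, 1984, Chapter 6). Hence $\pi(x)$ is a ratio of polynomials in $e^{b_i}$ and $e^{w_{ij}}$ with positive coefficients.

Let $\Gamma$ be a directed graph without loops. A machine is *on* $\Gamma$ if $w_{ij}=0$ whenever $j\to i$ is not an edge. It is *generic on* $\Gamma$ if, in addition, the numbers $e^{b_i}$ and $e^{w_{ij}}$ ($j\to i$) are algebraically independent over $\mathbf Q(\tau_1,\dots,\tau_n)$. For each $\tau$, Lebesgue-almost every machine on $\Gamma$ is generic, because there are only countably many polynomial relations to avoid.

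### 2.2 Simple examples

**Example 1. Symmetric connections.** When $w_{ij}=w_{ji}$,

$$\pi(x)\propto\exp\Big\{\sum_i b_ix_i+\sum_{i<j}w_{ij}x_ix_j\Big\}$$

for every $\tau$. The update frequencies cannot be recovered.

**Example 2. An isolated pair.** Let two neurons be connected only to each other. They have four weights and biases, while their joint distribution has three degrees of freedom. So some machines of every size $n\ge2$ have unidentifiable weights, and an exceptional set must be allowed.

## 3 Dimension of the Neural Manifold

We first settle the local problem.

**Theorem 1.** Consider a generic machine on the complete graph, with $\tau_i=1/n$ held fixed.

1) If $2\le n\le4$, infinitely many $(b,w)$ give the same stationary distribution.

2) If $n\ge5$, the map $(b,w)\mapsto\pi$ has rank $n^2$ at this machine, and only finitely many $(b,w)$ give the same stationary distribution.

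**Proof.** The rank is maximal at a generic point, and hence constant near it. For $2\le n\le4$ it is at most $2^n-1<n^2$, which proves 1).

For 2), identify a state with its set $S$ of active neurons. Put $e^{b_i}=\epsilon\lambda_i$ and $e^{w_{ij}}=\omega_{ij}$, and let $\epsilon\to0$. The probability fluxes between the levels $|S|=l-1$ and $|S|=l$ are equal, so that $\pi(S)=O(\epsilon^{|S|})$. By induction on $|S|$, (2.3) then gives

$$\frac{\pi(S)}{\pi(\emptyset)\prod_{i\in S}\epsilon\lambda_i}\to\alpha_S,\qquad |S|\,\alpha_S=\sum_{i\in S}\alpha_{S\setminus i}\prod_{j\in S\setminus i}\omega_{ij},\qquad\alpha_\emptyset=1. \tag{3.1}$$

In particular, $\alpha_{ij}=(\omega_{ij}+\omega_{ji})/2$. Writing $\omega_{ij}=\alpha_{ij}(1+\delta_{ij})$ with $\delta_{ji}=-\delta_{ij}$, we obtain

$$\alpha_{ijk}=\alpha_{ij}\alpha_{jk}\alpha_{ki}\Big(1-\frac{T_{ijk}}3\Big),\qquad T_{ijk}=\delta_{ij}\delta_{jk}+\delta_{jk}\delta_{ki}+\delta_{ki}\delta_{ij}. \tag{3.2}$$

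We show that the polynomial map $\delta\mapsto T$ has an injective differential at a generic point. It suffices to treat $n=5$, since the result can then be applied to each set of five neurons. Take indices modulo 5 and put $\delta_{i,i+1}=\delta_{i,i+2}=1$. Then

$$dT_{i,i+1,i+2}=-2\,d\delta_{i,i+2},\qquad dT_{i,i+1,i+3}=2(d\delta_{i,i+1}+d\delta_{i+1,i+3}+d\delta_{i+3,i}).$$

These ten forms are linearly independent. Therefore some $n(n-1)$ of the polynomials $\alpha_S(\omega)$, $|S|\in\{2,3\}$, are algebraically independent.

For these sets $S$, consider the functions

$$y_i=\frac{\pi(\{i\})}{\pi(\emptyset)},\qquad y_S=\frac{\pi(S)}{\pi(\emptyset)\prod_{i\in S}y_i}.$$

Suppose that they satisfy a nonzero polynomial relation. Taking its part of lowest degree in the $y_i$ and letting $\epsilon\to0$, we get a nonzero relation among the $\lambda_i$ and $\alpha_S$, which is impossible. Hence the functions $\pi(x)$ generate a field of transcendence degree $n^2$, and the generic rank is $n^2$.

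Each $e^{b_i}$ and $e^{w_{ij}}$ is algebraic over this field. It therefore satisfies a polynomial identity whose coefficients are polynomials in $\pi$, with leading coefficient nonzero at a generic point. This proves the finiteness. ∎

The limit (3.1) cannot give uniqueness. Indeed, $\alpha_S$ is an average over all orders in which the neurons of $S$ can be switched on. Reversing the orders shows that it is unchanged when $w$ is transposed. We need a limit in which the direction of time is visible.

## 4 A Network at Zero Temperature

### 4.1 Frames

Put $N(k,r)=\sum_{l=1}^r\binom kl$, and write $\bar g=3-g$ for $g=1,2$. A *$(k,r)$-frame* in $\Gamma$ consists of the following disjoint parts: two *masters* $m_1,m_2$, a *clock* $z$, a set $C$ of $k$ *controls*, and two sets $A_1,A_2$ of *sensors*.

Each sensor $a$ has a *type* $R_a$, which is a nonempty subset of $C$ with at most $r$ elements. We put $R_a^+=R_a\cup\{z\}$. Let $B$ be the set of all neurons other than the masters and the sensors, so that $B$ contains $C$ and $z$. The following edges are required.

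(F1) $\Gamma$ contains $m_1\to m_2$ and $m_2\to m_1$. For each $a\in A_g$, it contains $m_{\bar g}\to a$ and $a\to i$ for all $i\in R_a^+$.

(F2) Each neuron of $B\cup A_2$ receives edges from sensors in $A_1$ of all the $N(k,r)$ types. Each neuron of $A_1$ receives edges from sensors in $A_2$ of all the types.

Any other edges may be present. The roles are assigned only for the proof, and need not be known to an observer. For ordinary Boltzmann machines we shall use

$$r=3,\qquad k=k_n=2L-4,\qquad L=\lceil\log_2(4n^2)\rceil. \tag{4.1}$$

**Example 3. Complete graph.** Taking one sensor of each type in each $A_g$, we obtain a $(k,r)$-frame when $n\ge2N(k,r)+k+3$. With (4.1), this holds for all $n\ge2^{17}$. Indeed, $N(k,3)=(k^3+5k)/6$, and for $L=36,37$ the required number is at most $114523<2^{17}$. Each further increment of $L$ multiplies it by less than $1.1$, while $n>2^{(L-3)/2}$.

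**Example 4. Random graph.** Let each directed edge be present independently with probability $\gamma\ge n^{-1/6}\log n$. Then a $(k_n,3)$-frame exists with probability tending to one.

To see this, put $M=N(k_n,3)=O(\log^3n)$. For each pair $(m_1,m_2)$, fix $z$ and $C$, and divide the other neurons into $2M$ nearly equal classes indexed by $(g,R)$. A member of the class $(g,R)$ is made a sensor of type $R$ in $A_g$ if it has its edges listed in (F1). To be such a sensor and to project to a given neuron $i$, it needs at most six edges. Different members need disjoint sets of edges.

Thus, for large $n$, a given requirement $(i,g,R)$ fails with probability at most

$$(1-\gamma^6)^{n/(3M)}\le\exp(-c\log^3n)$$

for a constant $c>0$. A union bound covers all requirements and all pairs of masters. A reciprocally connected pair also exists with probability tending to one.

### 4.2 The test network

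Fix a frame, and put

$$h_a=2|R_a^+|-1,\qquad\Delta=n+1+\sum_{a\in A_1\cup A_2}h_a.$$

Choose integers $\kappa_a\ge2\Delta$ whose sums $\kappa^{(g)}=\sum_{a\in A_g}\kappa_a$ satisfy $\kappa^{(1)}=\kappa^{(2)}+\Delta$. Put $\Omega=\kappa^{(1)}+\Delta$.

For each edge $a\to i$ with $a\in A_g$ and $i\in B\cup A_{\bar g}$, choose $J_{ia}>0$. These numbers, together with 1, are to be linearly independent over $\mathbf Q$. Their sum $\eta$ is to be less than $1/(2\Omega+2)$. All the other $J_{ia}$ are zero. Define

$$\begin{aligned}
U_{m_g}(x)&=\Omega(1-2x_{m_{\bar g}}),\\
U_a(x)&=h_a-(h_a+\kappa_a)x_{m_{\bar g}}-\sum_{a'\in A_{\bar g}}J_{aa'}x_{a'},&&a\in A_g,\\
U_i(x)&=-1-\sum_{a\in A_1\cup A_2}\big(2\cdot\mathbf 1[i\in R_a^+]+J_{ia}\big)x_a,&&i\in B.
\end{aligned}\tag{4.2}$$

Only edges of $\Gamma$ leaving masters and sensors are used. The sign of every $U_i$ depends only on the masters. Let $s_g$ be the state in which $m_g$ and $A_g$ are on and all the other neurons are off.

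Consider the potentials $\beta U_i+f_i$ as $\beta\to\infty$. Here $\tau$ is fixed, and $f_i$ is any fixed function independent of $x_i$. We write $\asymp$ for equality up to factors bounded away from zero and infinity as $\beta\to\infty$.

A flip has probability $\asymp e^{-\beta c}$. Its *cost* $c$ is $\max(-U_i,0)$ for switching $i$ on, and $\max(U_i,0)$ for switching it off. Let $\operatorname{dist}(x,y)$ be the least total cost of a path of flips from $x$ to $y$. By the tree theorem, the stationary distribution satisfies

$$\pi_\beta(y)\asymp e^{-\beta V(y)} \tag{4.3}$$

for some exponents $V(y)$.

### 4.3 Exponents of the stationary distribution

The first lemma is an instance of the theory of Freidlin and Wentzell (1984). We give a direct proof.

**Lemma 1.** $V(y)=\min_g\operatorname{dist}(s_g,y)$.

**Proof.** Let $q_g$ be the probability that $m_g$ is the only active master, and $q_0$ the probability that the masters are equal. Balance of fluxes gives $q_ge^{-\beta\Omega}\asymp q_0$, so that $q_1\asymp q_2\asymp1$.

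For a flip from $y$ to $y'$ of cost $c$, stationarity implies

$$V(y')\le V(y)+c. \tag{4.4}$$

Every state whose only active master is $m_g$ has a path of zero cost to $s_g$. Hence $V(s_g)=0$ and $V(y)\le\min_g\operatorname{dist}(s_g,y)$.

Call a flip tight if equality holds in (4.4). Let $Z$ be the set of states, including $y$, from which $y$ is reached by tight flips. It suffices to show that $Z$ contains $s_1$ or $s_2$.

Suppose not, and put $V_0=\min_ZV$. No flip entering $Z$ is tight, so the flux into $Z$ is $o(e^{-\beta V_0})$. From a state attaining $V_0$, follow a path of zero cost to $s_1$ or $s_2$. This path leaves $Z$, and $V$ does not increase along it. So the flux out of $Z$ is at least a positive constant times $e^{-\beta V_0}$, a contradiction. ∎

For a sensor $a$, put

$$\nu_a(y)=1-\prod_{i\in R_a^+}y_i.$$

**Lemma 2.** Let $m_g$ and all of $A_g$ be on in $y$, and let $Y$ be the set of active neurons of $B\cup A_{\bar g}$. Then

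$$\operatorname{dist}(s_g,y)=D+\sum_{a\in A_g}\nu_a(y)\sum_{i\in Y}J_{ia}, \tag{4.5}$$

where $D$ is the integer

$$D=\Omega y_{m_{\bar g}}+\sum_{a\in Y\cap A_{\bar g}}\kappa_a+|Y\cap B|+\sum_{a\in A_g}\min\{h_a,\,2|R_a^+\cap Y|\}. \tag{4.6}$$

**Proof.** The minimum in (4.6) is attained only by $h_a$ when $\nu_a(y)=0$, and only by the other term when $\nu_a(y)=1$. The following path therefore has the cost (4.5).

1. Switch off the sensors of $A_g$ with $\nu_a(y)=0$.
2. Switch on $Y\cap B$, and then $Y\cap A_{\bar g}$.
3. Switch the sensors of step 1 on again, at no cost.
4. Switch on $m_{\bar g}$ if it is on in $y$.

For the lower bound, call the cost with all $J_{ia}$ set to zero the *base cost*. It is an integer, and the true cost is at least $1-\eta$ times the base cost. Since $D<2\Omega$, we have $(1-\eta)(D+1)>D+\eta$. An optimal path therefore has base cost at most $D$.

The first flip of a master costs $\Omega$, as does any flip that makes both masters active. Since $D<\Omega(1+y_{m_{\bar g}})$, the path has exactly $y_{m_{\bar g}}$ master flips, and $m_g$ stays on. Its base cost contains the following distinct contributions.

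- The master flip, if any, contributes $\Omega$.
- Each $a\in Y\cap A_{\bar g}$ is switched on, contributing $\kappa_a$.
- Each $i\in Y\cap B$ is switched on, contributing 1 through its bias.
- A sensor $a\in A_g$ that stays on throughout contributes at least $2|R_a^+\cap Y|$ to the flips of $B$.
- A sensor $a\in A_g$ that is ever off contributes at least $h_a$ through its own flips. Its first flip costs $h_a$ if $m_{\bar g}$ is still off. Otherwise its return costs $\kappa_a>h_a$.

These sum to at least $D$. So each takes its least possible value, and there is no other base cost. In particular, the sensors of $A_g$ with $\nu_a(y)=1$ stay on. The flips that switch on $Y$ therefore pay at least the $J$-terms in (4.5).

The $J$-terms can reduce a cost only when a sensor $a\in A_g$ with $\nu_a(y)=0$ is first switched off. If there is such a sensor, then $z\in Y$. At the moment when $z$ is switched on, both $a$ and all of $A_{\bar g}$ are off, since otherwise there would be an extra base cost of 2. No sensor of $A_{\bar g}$ was on earlier, since that would require an extra costly flip. Hence all of $A_{\bar g}$ is off when $a$ is first switched off, and no reduction occurs. ∎

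The optimal path temporarily switches off a set of sensors, and that set depends nonlinearly on the controls. This episode cannot be seen in the final state, but it leaves a trace in its probability.

A *face* is a set of $2^k$ states obtained by fixing all the neurons outside $C$. In the *top face* they are all fixed at 1. Put $g(i)=2$ for $i\in A_1\cup\{m_1\}$, and $g(i)=1$ for all other $i$.

**Lemma 3.** For $x$ in the top face,

$$V(x)=\operatorname{dist}(s_1,x),\qquad V(x^i)=\operatorname{dist}(s_{g(i)},x^i),$$

and these distances are given by (4.5). Moreover, $V(x^i)<V(x)$ for $i\notin C$.

**Proof.** The last two terms of (4.6), together with the $J$-terms, sum to less than $\Delta$. We also have the following rough bound. A path from $s_g$ to a state in which both masters and all of $A_{\bar g}$ are on costs at least $\Omega+\kappa^{(\bar g)}$. Indeed, either it has two costly master flips, or $m_g$ stays on.

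For $y=x$, and for $y=x^i$ with $i\in B$,

$$\Omega+\kappa^{(2)}\le\operatorname{dist}(s_1,y)<\Omega+\kappa^{(1)}\le\operatorname{dist}(s_2,y).$$

If $i\in B\setminus C$, switching $i$ off lowers $D$ by at least one, so that $V(x^i)<V(x)$.

For $i\in A_{\bar g}$,

$$\operatorname{dist}(s_g,x^i)<\Omega+\kappa^{(\bar g)}-\kappa_i+\Delta\le\Omega+\kappa^{(2)}.$$

Both $V(x)$ and $\operatorname{dist}(s_{\bar g},x^i)$ are at least $\Omega+\kappa^{(2)}$.

For $i=m_{\bar g}$, we have $\operatorname{dist}(s_g,x^i)<\Omega$, while both $V(x)$ and $\operatorname{dist}(s_{\bar g},x^i)$ are at least $\Omega$. Lemma 1 completes the proof. ∎

### 4.4 Independence of neighboring exponents

For $x$ in the top face, define $n$ states by

$$y^{(i)}=x^i\quad(i\ne m_2),\qquad y^{(m_2)}=x,$$

and put $V_i(x)=V(y^{(i)})$.

**Lemma 4.** Let $i\ne j$, let $t\ge r$ be an integer, and let $E$ be a set of at least $2^{t+1}$ states of the top face. The real numbers $V_i(x)-V_j(x)$, $x\in E$, span a space of dimension at least $N(t,r)$ over $\mathbf Q$.

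**Proof.** By Lemmas 2 and 3, with $g=g(i)$,

$$V_i(x)\equiv\sum_{a\in A_g}\nu_a(y^{(i)})\sum_{l\in B\cup A_{\bar g}}y^{(i)}_lJ_{la}\pmod{\mathbf Z}. \tag{4.7}$$

Taking the coefficient of a nonzero $J_{la}$ is a well-defined $\mathbf Q$-linear operation on these numbers.

Suppose first that $g(i)\ne g(j)$. For $a\in A_2$, the coefficient of $J_{za}$ in $V_i-V_j$ is $\pm\nu_a(x)$. In this case put $y=x$.

Suppose next that $g(i)=g(j)=g$. We may assume that $i$ is not a master, and that $i=z$ if one of the two indices is $z$. Neuron $i$ is on in exactly one of $y^{(i)}$ and $y^{(j)}$. Call that state $y$. The clock is on in $y$. For $a\in A_g$ with $a\to i$, the coefficient of $J_{ia}$ in $V_i-V_j$ is $\pm\nu_a(y)$, with a sign independent of $a$.

In both cases, (F1) and (F2) supply sensors of all types. A fixed linear map therefore sends $V_i(x)-V_j(x)$ to

$$\pm\Big(1-\prod_{c\in R}y_c\Big)_{R\subset C,\ 1\le|R|\le r}.$$

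The map $x\mapsto y|_C$ is at most two-to-one, so it takes at least $2^t$ values on $E$. By Lemma A2, the monomials of degree at most $r$ have rank at least $1+N(t,r)$ on these values. The displayed functions span the same space once the constant function is added. Their rank is thus at least $N(t,r)$. ∎

## 5 The Stationary Distribution Determines the Network

### 5.1 Rigidity of the balance equation

We now return to finite weights. Let $\Gamma$ contain a $(k,r)$-frame, and let $H$ be the set of its masters and sensors. Consider a network with any $\tau$ and with potentials

$$u_i(x)=b_i+\sum_{j\in H,\ j\to i}w_{ij}x_j+f_i(x), \tag{5.1}$$

where $f_i$ is any real function independent of $x_i$. Let $F_0$ be the field generated over $\mathbf Q$ by all the $\tau_i$ and $e^{f_i(x)}$.

**Theorem 2.** Assume that the numbers $e^{b_i}$ and $e^{w_{ij}}$ in (5.1) are algebraically independent over $F_0$. Let $\varepsilon>0$ and integers $s\ge0$, $t\ge r$ satisfy

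$$2^{k-t}\ge n^2/\varepsilon,\qquad N(t,r)>(k+3)(s+1). \tag{5.2}$$

Let $a_i'(x)$ be complex numbers satisfying (2.3) with the stationary distribution $\pi$ of this network. Assume that, for each $i$ and each face, the values of $a_i'$ on the face generate a field of transcendence degree at most $s$ over $F_0$.

Then the states $x$ at which $a_i'(x)\ne a_i(x)$ for some $i$ form a fraction less than $\varepsilon$ of all states.

**Proof.** Call such states bad. We prove the bound in each face.

Any face can be made the top face by exchanging the labels 0 and 1 of some neurons outside $C$. This preserves (2.3), the form (5.1) and the field $F_0$. It transforms $(b,w)$ by an invertible integer matrix, so it also preserves algebraic independence. We may therefore consider only the top face.

Let $b_i^\circ$ and $w_{ij}^\circ$ be the biases and weights of (4.2), with weight zero on unused edges. By algebraic independence, there is a monomial valuation $v$, trivial on $F_0$, such that

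$$v(e^{b_i})=-b_i^\circ,\qquad v(e^{w_{ij}})=-w_{ij}^\circ.$$

Extend it to $\mathbf C$ (see A.1). A polynomial $\Phi$ with positive coefficients, evaluated at $(e^{\beta b^\circ},e^{\beta w^\circ})$, is $\asymp e^{-\beta v(\Phi)}$. The tree theorem and (4.3) thus give

$$v(\pi(y))=V(y). \tag{5.3}$$

For $x$ in the top face, put

$$\mu=a'_{m_2}(x)/a_{m_2}(x),\qquad d_i=a_i'(x)-\mu a_i(x),$$

so that $d_{m_2}=0$. Subtracting $\mu$ times the true balance equation from the other one, we obtain

$$\sum_{i\notin C\cup\{m_2\}}d_i\{\pi(x)+\pi(x^i)\}+\sum_{c\in C}d_c\,\pi(x^c)+\Big(\mu-1+\sum_{c\in C}d_c\Big)\pi(x)=0. \tag{5.4}$$

Write this as $\sum_{i=1}^n\zeta_i(x)\rho_i(x)=0$, where the $\zeta_i$ are the coefficients and the last term is given the index $m_2$. By (5.3) and Lemma 3, $v(\rho_i(x))=V_i(x)$ for every $i$.

If all the $\zeta_i(x)$ vanish, then all the $d_i$ vanish and $\mu=1$, so $x$ is not bad. At a bad state, therefore, two nonzero terms of (5.4) have the same valuation. That is, for some $i\ne j$,

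$$V_i(x)-V_j(x)=v\big(\zeta_j(x)/\zeta_i(x)\big). \tag{5.5}$$

Suppose that the face has at least $\varepsilon2^k$ bad states. There are fewer than $n^2/2$ pairs of indices. By (5.2), a single pair $\{i,j\}$ satisfies (5.5) at $2^{t+1}$ or more states. By Lemma 4, the left-hand sides at these states span at least $N(t,r)$ dimensions over $\mathbf Q$.

On the other hand, all the ratios $\zeta_j(x)/\zeta_i(x)$ lie in one field. It is generated over $F_0$ by the values on the face of $a_l$ and $a_l'$, for $l\in C\cup\{m_2,i,j\}$. For each of these at most $k+3$ neurons, $a_l'$ contributes at most $s$ to the transcendence degree. The function $a_l$ contributes at most one, because the neurons of $H$ are constant on the face.

By Lemma A1, the right-hand sides of (5.5) span at most $(k+3)(s+1)$ dimensions. This contradicts (5.2). ∎

### 5.2 Identification of Boltzmann machines

**Theorem 3.** Let $n\ge2^{17}$, and let $\Gamma$ contain a $(k_n,3)$-frame. Let $(b,w,\tau)$ be a generic machine on $\Gamma$. If a Boltzmann machine $(b',w',\tau')$ on the same neurons, with any graph, has the same stationary distribution, then

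$$b'=b,\qquad w'=w,\qquad\tau'=\tau.$$

The hypothesis on $\Gamma$ holds for the complete graph. It holds with probability tending to one, as $n\to\infty$, for a random directed graph with edge probability at least $n^{-1/6}\log n$.

**Proof.** Put the terms $w_{ij}x_j$ with $j\notin H$ into $f_i$. The independence assumption of Theorem 2 then holds.

On a face, $a_i'$ is a rational function of $k+2$ numbers: $\tau_i'$, the value of $e^{u_i'}$ at one state, and the $e^{w'_{ic}}$ with $c\in C$. We take $s=k+2$, $\varepsilon=1/4$ and $t=L-4\ge32$. The first inequality of (5.2) follows from (4.1). The second reads

$$(t^3+5t)/6>(2t+7)^2,$$

which is true for $t\ge32$.

Thus fewer than a quarter of the states are bad. For each $i$, more than half of the pairs $\{x,x^i\}$ contain no bad state. Since $a_i(x)+a_i(x^i)=\tau_i$, one such pair gives $\tau_i'=\tau_i$. Each such pair then gives $u_i'(x)=u_i(x)$.

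An affine function vanishing on more than half of $\{0,1\}^{n-1}$ is zero, so $u_i'=u_i$. The statements about graphs are Examples 3 and 4. ∎

The proof uses genericity only for the biases and the weights leaving $H$. In the complete graph, $H$ has $O(\log^3n)$ neurons. For *every* choice of the remaining weights, the conclusion holds for almost all values of these $O(n\log^3n)$ parameters.

**Corollary.** Under the assumptions of Theorem 3 on $n$ and $\Gamma$, let $\tau_i=1/n$. There are rational functions with rational coefficients that recover $e^{b_i}$ and $e^{w_{ij}}$ from the probabilities $\pi(x)$, for every generic machine on $\Gamma$.

**Proof.** Fix a generic machine. Let $\varphi$ be an embedding of $\mathbf Q(e^b,e^w)$ into $\mathbf C$ that fixes every $\pi(x)$. Theorem 2 applies to $a_i'(x)=\varphi(a_i(x))$, with the constants used above. Hence $\varphi$ fixes $e^{u_i(x)}$ on more than half of $\{0,1\}^{n-1}$.

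Such a set contains two adjacent states in each direction. So $\varphi$ fixes every $e^{w_{ij}}$, and then every $e^{b_i}$. An element fixed by all these embeddings belongs to the field generated by the $\pi(x)$. By algebraic independence, the resulting expressions are identities of rational functions. ∎

### 5.3 Higher-order neurons

A network is of order $d$ if each $u_i$ is a polynomial of degree at most $d$ in the other neurons (cf. Amari, 1991).

**Theorem 4.** For each $d\ge1$, the following holds for all sufficiently large $n$. Fix any $\tau$ and any coefficients of degrees $2,\dots,d$. For almost all biases and linear weights, no other network of order $d$ on the same neurons, with any update frequencies, has the same stationary distribution.

**Proof.** Take

$$\varepsilon=2^{-d-1},\quad t=\lceil\log_2(n^2/\varepsilon)\rceil,\quad k=2t,\quad r=d+2,\quad s=N(k,d)+2.$$

Then $N(t,r)$ has order $t^{d+2}$ and $(k+3)(s+1)$ has order $t^{d+1}$. So (5.2) holds for large $n$, and Example 3 supplies a frame.

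Put the higher-order terms and the weights not leaving $H$ into $f_i$, and apply Theorem 2. As in Theorem 3, we obtain $\tau'=\tau$. Moreover, $u_i'-u_i$ is nonzero on a fraction less than $2^{-d}$ of $\{0,1\}^{n-1}$. A nonzero multilinear polynomial of degree at most $d$ is nonzero on a fraction at least $2^{-d}$. Hence $u_i'=u_i$. ∎

## 6 The *em* Algorithm for Snapshots

Snapshots pose a hidden variable problem in the sense of Amari (1995), even though all the neurons are visible. What is hidden is the motion. A complete datum is a triple $(x,i,y)$ consisting of a state, the selected neuron and the next state $y\in\{x,x^i\}$.

Let $q$ be the empirical distribution of the snapshots. The data manifold $D(q)$ consists of the distributions $Q(x,i,y)$ whose $x$-marginal and $y$-marginal both equal $q$. It is $m$-flat. A machine $\theta$ gives the model point $P_\theta(x,i,y)=q(x)a_i(y;\theta)$. With $K$ denoting the Kullback–Leibler divergence, put

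$$I_\theta(q)=\min_{Q\in D(q)}K(Q\,\|\,P_\theta). \tag{6.1}$$

This is the rate function of Donsker and Varadhan (1975). Alternating minimization (Csiszár and Tusnády, 1984) takes the following form.

1. *e*-step: Find the minimizing $Q$ for the current $\theta$. This is a matrix scaling problem.
2. *m*-step: Minimize over $\theta$. This fits $\tau$ to the $i$-marginal of $Q$, and solves one weighted logistic regression for each neuron.

**Theorem 5.** Let $\theta^*$ be a machine as in Theorem 3, with stationary distribution $\pi$. Then $I_\theta(\pi)=0$ if and only if $\theta=\theta^*$. If $q_T\to\pi$ and $\hat\theta_T$ minimizes $I_\theta(q_T)$ over a fixed compact set of machines containing $\theta^*$, then $\hat\theta_T\to\theta^*$.

**Proof.** Let $q^\theta$ be the distribution obtained from $q$ by one step of the machine $\theta$. Pinsker's inequality for the $y$-marginals gives

$$I_\theta(q)\ge\tfrac12\|q-q^\theta\|_1^2. \tag{6.2}$$

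Thus $I_\theta(\pi)=0$ forces $\pi$ to be stationary for $\theta$, and Theorem 3 gives $\theta=\theta^*$.

Next put $c=\min_xq(x)/\pi(x)$. The distribution

$$Q(x,i,y)=c\,\pi(x)a_i(y;\theta^*)+\frac1n\{q(x)-c\,\pi(x)\}\,\mathbf 1[y=x]$$

belongs to $D(q)$. It shows that $I_{\theta^*}(\pi)=0$ and $I_{\theta^*}(q_T)\to0$. Hence $I_{\hat\theta_T}(q_T)\to0$. By (6.2), every limit point of $\hat\theta_T$ has $\pi$ as its stationary distribution, and so equals $\theta^*$. ∎

The theorem concerns global minimizers. It does not exclude local minima of the iteration.

## Conclusions

The correspondence between Boltzmann machines and their stationary distributions survives the loss of symmetry for almost all large, fully observed networks with asynchronous updating. Snapshots determine the directed connections, their strengths and the relative update frequencies. This holds at any strength of coupling, on the complete graph and on every graph containing a frame of the required size.

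For fully connected networks with uniform updating and $5\le n<2^{17}$, we have proved only that the generic ambiguity is finite. We do not expect the bound $2^{17}$ to be sharp. The proof gives no bound on the number of snapshots or on the computing time. Hidden neurons, graphs of bounded degree and synchronous updating remain open.

## Appendix: Two Algebraic Tools

### A.1 Valuations

A real valuation on a field is a map $v$ from its nonzero elements to $\mathbf R$ satisfying

$$v(\xi\xi')=v(\xi)+v(\xi'),\qquad v(\xi+\xi')\ge\min\{v(\xi),v(\xi')\},$$

where $v(0)=\infty$. Equality holds in the second formula when the two values differ. Hence, in a vanishing sum of nonzero terms, the least valuation is attained at least twice.

Let $\xi_1,\dots,\xi_l$ be algebraically independent over $F_0$, and assign arbitrary real values to them. Give each monomial the corresponding sum of values, and each nonzero polynomial the least value of its monomials. This defines the *monomial valuation* on $F_0(\xi_1,\dots,\xi_l)$. It is trivial on $F_0$, meaning that it vanishes on the nonzero elements of $F_0$.

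Every real valuation extends to a real valuation on any larger field. One takes the Gauss extension along a transcendence basis, and then an extension to the remaining algebraic part (Engler and Prestel, 2005, Chapters 2 and 3).

The following is the simplest case of Abhyankar's inequality.

**Lemma A1.** Let $v$ be trivial on $F_0$, and let $F$ have transcendence degree at most $l$ over $F_0$. Then the valuations of the nonzero elements of $F$ span at most $l$ dimensions over $\mathbf Q$.

**Proof.** If some elements have linearly independent valuations, distinct monomials in them have distinct valuations. No nontrivial $F_0$-linear combination of these monomials can vanish. So the elements are algebraically independent over $F_0$. ∎

### A.2 Polynomials on subsets of the cube

The next bound is known (Keevash and Sudakov, 2005; Ben-Eliezer, Hod and Lovett, 2012). We include a short derivation over $\mathbf Q$.

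**Lemma A2.** Let $E\subset\{0,1\}^k$ have at least $2^t$ points, where $t\ge r$ is an integer. The monomials of degree at most $r$, restricted to $E$, have rank at least $1+N(t,r)$.

**Proof.** Order the monomials by degree and then lexicographically. Call a monomial standard if its restriction to $E$ is not a linear combination of earlier ones. There are $|E|$ standard monomials. They are squarefree, and their divisors are standard.

Let $n_l$ be the number of standard monomials of degree $l$. By the Kruskal–Katona theorem, $n_l\ge\binom tl$ with $l\le t$ implies $n_j\ge\binom tj$ for all $j\le l$. If this hypothesis holds for some $l$ with $r\le l\le t$, the lemma follows.

Otherwise $n_t=0$, and $n_l\le\binom tl$ for every $l>r$. Then

$$\sum_{l\le r}n_l\ge2^t-\sum_{l>r}\binom tl=1+N(t,r).\qquad∎$$

## References

Ackley, D. H., Hinton, G. E. and Sejnowski, T. J. (1985). A learning algorithm for Boltzmann machines, *Cognitive Science*, **9**, 147–169.

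Amari, S. (1991). Dualistic geometry of the manifold of higher-order neurons, *Neural Networks*, **4**, 443–451.

Amari, S. (1995). Information geometry of the EM and em algorithms for neural networks, *Neural Networks*, **8**, 1379–1408.

Amari, S., Kurata, K. and Nagaoka, H. (1992). Information geometry of Boltzmann machines, *IEEE Trans. Neural Networks*, **3**, 260–271.

Bairey, E., Guo, C., Poletti, D., Lindner, N. H. and Arad, I. (2020). Learning the dynamics of open quantum systems from their steady states, *New Journal of Physics*, **22**, 032001.

Ben-Eliezer, I., Hod, R. and Lovett, S. (2012). Random low-degree polynomials are hard to approximate, *Computational Complexity*, **21**, 63–81.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures, *Statistics and Decisions*, Supplement Issue 1, 205–237.

Cueto, M. A., Morton, J. and Sturmfels, B. (2010). Geometry of the restricted Boltzmann machine, *Contemporary Mathematics*, **516**, 135–153.

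Dettling, P., Homs, R., Améndola, C., Drton, M. and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models, *SIAM J. Matrix Analysis and Applications*, **44**, 1799–1821.

Dettmer, S. L. and Berg, J. (2018). Inferring the parameters of a Markov process from snapshots of the steady state, *J. Statistical Mechanics*, 023403.

Dettmer, S. L., Nguyen, H. C. and Berg, J. (2016). Network inference in the nonequilibrium steady state, *Physical Review E*, **94**, 052116.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I, *Comm. Pure and Applied Mathematics*, **28**, 1–47.

Draisma, J. (2008). A tropical approach to secant dimensions, *J. Pure and Applied Algebra*, **212**, 349–363.

Engler, A. J. and Prestel, A. (2005). *Valued Fields*, Berlin: Springer.

Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*, New York: Springer.

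Godrèche, C. and Bray, A. J. (2009). Nonequilibrium stationary states and phase transitions in directed Ising models, *J. Statistical Mechanics*, P12016.

Keevash, P. and Sudakov, B. (2005). Set systems with restricted cross-intersections and the minimum rank of inclusion matrices, *SIAM J. Discrete Mathematics*, **18**, 713–727.

Recke, C. O. and Hansen, N. R. (2026). Identifiability and estimation in continuous Lyapunov models, preprint.

Roudi, Y. and Hertz, J. (2011). Mean field theory for nonequilibrium network reconstruction, *Physical Review Letters*, **106**, 048702.
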